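# When Zipf's Law Holds and When It Fails: Exact Rank Statistics of Wide Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized neural network defines a prior over the $2^N$ Boolean functions of $n$ bits, where $N=2^n$. Experiments have suggested that the $r$-th most likely function has probability $1/(rN\log 2)$ across all ranks, and that this Zipf law is shared by different architectures. We determine what remains of it as $n\to\infty$, for wide fully connected networks of any fixed depth. For ReLU, we find the exact limit law of the log-rank of a sampled function, and the entropy of the prior with its leading constant. Both have order $N/(n\log n)^{3/4}$, which refutes the proposed normalization. The Zipf exponent is nevertheless exactly one all the way to a typical Boolean function, whose probability is $2^{-(1+o(1))N}$. For Tanh, even the exponent fails: a typical function has probability $\exp(-Nn^{1/4+o(1)})$.

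## 1 Introduction

Overparameterized networks can represent almost every labelling of their inputs, so their ability to generalize depends on which functions they prefer. One measures this preference by drawing the parameters at random and recording the function computed. The resulting prior also governs Bayesian prediction and function-space PAC-Bayes bounds (Valle-Pérez et al., 2019).

For Boolean functions, experiments point to a simple law. Let $p_r$ be the probability of the $r$-th most likely function. For a ReLU network with $n=7$, Valle-Pérez et al. (2019) found

$$p_r\approx\frac{1}{r\,N\log 2},\tag{1}$$

with no fitted parameter, and suggested that this holds over the whole rank plot. Mingard et al. (2025) compared Tanh networks with the same curve. They argued that the decay of the prior cancels the growth in the number of functions, leaving a nearly flat distribution over complexity. Ridout et al. (2024) reported Zipf priors in many classifiers and argued that learning requires such a tail.

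Theory has mostly addressed coarser properties of this prior. These include low sensitivity (De Palma et al., 2019), a preference for unbalanced outputs (Mingard et al., 2019), and the ordering of the kernel spectrum (Yang & Salman, 2019). In statistical physics, Zipf's law is known to arise from a few fluctuating latent variables (Schwab et al., 2014; Aitchison et al., 2016), and Macke et al. (2011) analyzed thresholded Gaussians with one common input. These are the closest precedents for our results. They do not decide Eq. (1), because a network on the cube has correlated components of every polynomial degree.

**Main Contributions** We settle Eq. (1), read as a statement about wide networks as $n\to\infty$.

- We derive the **exact limit law of the log-rank and the leading term of the entropy** for ReLU networks. They show that Eq. (1) is false, even up to constant factors.
- We show that, to leading order, the **log-probability of a sampled function is determined by its class imbalance**.
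- We prove that for ReLU the **Zipf exponent is exactly one as far as the typical Boolean function**.
- We prove that the **law is not universal**. For Tanh, the tail of the rank plot falls below every power law, at a rate that we identify.

**Practical Consequences**

- Compression. The truth table of a wide random ReLU network takes $\Theta(N/(n\log n)^{3/4})$ bits on average, however many parameters produced it.
- Random labels. On the full cube, their negative log marginal likelihood under ReLU is $1+o(1)$ bits per label, the least possible for any prior. Under Tanh it is $n^{1/4+o(1)}$ bits per label.
- Extrapolation. Sampling reveals only the head of a rank plot. Both activations have exponent one there, although their tails differ.

## 2 Background

### 2.1 Setup

The input space $X$ is $\{0,1\}^n$ or $\{-1,1\}^n$. The network has $L\ge1$ hidden layers, activation $\phi$ and one output. Its parameters are independent centred Gaussians, with variance $\sigma_w^2/\text{fan-in}$ for weights and $\sigma_b^2$ for biases. We keep $L$ and $\sigma_w,\sigma_b>0$ fixed.

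At infinite width, the output $f$ is a centred Gaussian process with covariance $K=K^{(L)}$ (Lee et al., 2018), where

$$K^{(0)}(x,y)=\sigma_b^2+\sigma_w^2\frac{x\cdot y}{n},\qquad K^{(l)}(x,y)=\sigma_b^2+\sigma_w^2\,\mathbb E_{u\sim\mathcal N(0,K^{(l-1)})}\big[\phi(u(x))\phi(u(y))\big].\tag{2}$$

Unless stated otherwise, we take this limit first and then let $n\to\infty$.

### 2.2 Zipf's law: exponent and normalization

Let $S=\operatorname{sgn}f$ and let $P$ be its law. List the $2^N$ labellings by decreasing probability $p_1\ge p_2\ge\cdots$, breaking ties arbitrarily. We write $R$ for the rank of $S$ and $\operatorname{Ent}(S)$ for its entropy in nats.

**Two kinds of claims** Eq. (1) asserts an *exponent*, namely $\log(1/p_r)\approx\log r$. Since $p_r\le1/r$ always holds, this amounts to a lower bound on $p_r$. It also asserts a *normalization*, under which $\log R/(N\log2)$ is asymptotically uniform on $[0,1]$.

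### 2.3 Random centres: class imbalance at initialization

**Mean-field sequences** With $x$ uniform on $X$, put

$$q_0=\sigma_b^2+\sigma_w^2\,\mathbb E x_1^2,\qquad \tilde q_0=\sigma_b^2+\sigma_w^2(\mathbb Ex_1)^2.$$

Iterating Eq. (2) from two variances $q_0$ and covariance $\tilde q_0$ gives sequences $q_l>\tilde q_l>0$. They describe a typical pair of inputs.

**Centre and fluctuation** The outputs of an untrained network fluctuate around a random centre, which unbalances its predictions (Francazi et al., 2024). Bassi et al. (2025) identified the variance of this centre with the mean-field covariance. We use this decomposition and verify it for the cube in App. D.

**Definition 2.1 (Drift ratio).** The fluctuation variance is $v=q_L-\tilde q_L$, and the drift ratio is $\gamma=\tilde q_L/v$.

## 3 Connecting rank to class imbalance

Let $\Phi$ be the standard normal distribution function and $h$ the binary entropy in nats. Set $m_l=(\sigma_w^2/2)^lq_0$ and

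$$\eta=2\Big(1-\frac{\tilde q_0}{q_0}\Big)\in(0,2),\qquad \kappa=\frac{2\sqrt2}{3\pi}\,m_L\sum_{l=0}^{L-1}\sqrt{\frac{m_l}{q_l}},\qquad C_*=\int_{\mathbb R}h(\Phi(u))\,du.$$

These constants define a critical degree, a noise level and a scale for the log-rank:

$$D=\frac{n\log n}{2\eta},\qquad \tau^2=\frac{\kappa}{2\sqrt\pi}D^{-3/2},\qquad H_n=\frac{C_*N\tau}{\sqrt{2\pi v}}\asymp\frac{N}{(n\log n)^{3/4}}.$$

**Theorem 3.1 (Rank law for ReLU).** *Let $\phi$ be ReLU, on either cube. Let $G$ be the fraction of inputs that $S$ labels $+1$, and let $Z$ be standard normal. Then*

$$\mathbb E\left|\frac{\log R}{H_n}-e^{-\Phi^{-1}(G)^2/2}\right|\to0,$$

*and the same holds with $\log(1/P(S))$ in place of $\log R$. Moreover,*

$$\frac{\log R}{H_n}\xrightarrow{\ d\ }e^{-\gamma Z^2/2},\qquad \operatorname{Ent}(S)=(1+o(1))\frac{H_n}{\sqrt{1+\gamma}}.\tag{3}$$

Almost all the mass therefore lies at log-ranks $o(N)$. It follows that neither $p_r\le C/(rN)$ nor $p_r\ge c/(rN)$ can hold for all $r$. Changing the scale does not restore flatness, since the limit in Eq. (3) has density

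$$\frac{u^{1/\gamma-1}}{\sqrt{\pi\gamma\log(1/u)}},\qquad 0<u<1.$$

The proof is in Apps. B–D, and we outline it here. We expand $K$ in powers of the first-layer correlation. The $d$-th power corresponds to $d$ steps of a random walk on the cube, and such walks mix abruptly (Diaconis et al., 1990). In our case this happens at step $D$.

Degrees below $D$ produce a field of negligible effective dimension. Degrees above $D$ produce nearly white noise, as they do at a fixed cutoff in kernel regression (Ghorbani et al., 2021). The noise has variance $\tau^2$, so the entropy comes from inputs within $O(\tau)$ of the threshold. The random centre determines how many such inputs there are, and it also determines $G$.

**Corollary 3.2 (Finite width).** *Eq. (3) also holds for finite ReLU networks whose hidden widths are all at least $N^3$.*

## 4 Detailed rank plots

Theorem 3.1 describes the functions that the network samples. We now follow the plot as far as the functions obtained by flipping $N$ fair coins.

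**ReLU networks** Most eigenvalues of $K$ are close to $\tau^2$, so suppressing the low-dimensional field costs only $e^{-o(N)}$ in probability. This preserves the exponent.

**Theorem 4.1.** *Let $\phi$ be ReLU, on either cube. Uniformly over $1\le r\le2^{N-1}$,*

$$\log r\le\log(1/p_r)\le(1+o(1))\log r+Cn.$$

*All but a vanishing fraction of Boolean functions $s$ satisfy $P(s)=2^{-(1+o(1))N}$.*

**Tanh networks** Here the eigenvalues keep decreasing across the bulk of the spectrum, and this makes complex functions far less likely.

**Theorem 4.2.** *Let $\phi=\tanh$ and $X=\{-1,1\}^n$.*

1. *If $\log r\le Ne^{-C\sqrt{n\log n}}$, then $\log r\le\log(1/p_r)\le\log r+Cn$.*
2. *For each fixed $\varepsilon\in(0,1)$, uniformly over $2^{\varepsilon N}\le r\le2^{N-1}$,*
$$\log(1/p_r)=N\,n^{1/4+o(1)}.$$
*The same estimate holds for $\log(1/P(s))$ for all but a vanishing fraction of $s$.*

The proofs are in Apps. E and F. Tab. 1 compares the results with Eq. (1).

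*Table 1: Leading-order predictions and results.*

| | Eq. (1) | ReLU | Tanh |
|---|---|---|---|
| $\log R$ of a sampled function | uniform on $[0,N\log2]$ | $H_ne^{-\gamma Z^2/2}$ | $o(N)$ |
| Exponent in the head | 1 | 1 | 1 |
| $\log(1/P(s))$ for typical $s$ | $N\log2$ | $N\log2$ | $Nn^{1/4+o(1)}$ |

## 5 Conclusions and outlook

The three features attributed to the Zipf prior have different outcomes. The exponent is correct for ReLU. The normalization must be replaced by Eq. (3). Universality fails already between ReLU and Tanh, at every fixed depth and for all positive initialization variances.

Our results are asymptotic and do not contradict the fits at $n=7$, where $(n\log n)^{3/4}$ is only about 7. Three questions remain open: pointwise asymptotics of $rp_r$, the rank at which the Tanh plot bends, and depths that grow with $n$.

## Reproducibility statement

The paper contains no experiments. All proofs are in the supplementary materials.

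# Supplementary Materials

## A Notation and basic facts

- Positive constants $c,C$ depend only on the network and the choice of cube, unless a subscript says otherwise. Terms $o(1)$ may depend on other fixed parameters. Throughout, $n$ is large.
- $\nu_a$ is the density of $\mathcal N(0,a)$.
- $M_Y$ is the principal submatrix on $Y$, $\circ$ is the entrywise product, and $\succeq$ is the positive semidefinite order.
- $\chi_A$, for $A\subseteq[n]$, are the Walsh characters, after mapping the two letters to $\pm1$.
- A *slice* is the set of inputs with a given number of ones. $X^\circ$ is the union of the slices in which this number is within $n^{2/3}$ of $n/2$. By Hoeffding's inequality, $|X\setminus X^\circ|\le2Ne^{-2n^{1/3}}$.
- $T_r=\sum_{i>r}p_i$ and $\iota=\log(1/P(S))$.

Since $W_+\le e^W$, any random variable $W$ satisfies

$$\mathbb Ee^W\le1\ \Longrightarrow\ \mathbb EW_+\le1.\tag{4}$$

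We also have $RP(S)\le1$ and $\mathbb E[1/(RP(S))]\le\sum_{r\le2^N}1/r\le1+N$. Jensen's inequality gives

$$\iota\ge\log R,\qquad\mathbb E(\iota-\log R)\le\log(1+N).\tag{5}$$

## B First-layer correlations on the cube

Let $\beta_x=K^{(0)}(x,x)\in[\sigma_b^2,\sigma_b^2+\sigma_w^2]$ and $\rho(x,y)=K^{(0)}(x,y)/\sqrt{\beta_x\beta_y}$. We write $j$ for the Hamming distance between $x$ and $y$.

**Lemma B.1.** *There is a constant $C_0$ such that $\rho^{\circ d}\succeq I/2$ for all $d\ge C_0n\log n$. For fixed $\varepsilon>0$, uniformly over $x\in X^\circ$,*

$$\sum_{y\ne x}|\rho(x,y)|^{2(1+\varepsilon)D}\to0.$$

*Proof.* Put $\tilde x=(\sigma_wx/\sqrt n,\sigma_b)$, so that $K^{(0)}(x,y)=\tilde x\cdot\tilde y$ and $|\tilde x-\tilde y|^2=2\eta q_0j/n$. In Lagrange's identity, keep only the terms involving the last coordinate. This gives $\beta_x\beta_y(1-\rho^2)\ge\sigma_b^2|\tilde x-\tilde y|^2$, and hence $|\rho|\le e^{-cj/n}$. The off-diagonal absolute row sums of $\rho^{\circ d}$ are thus at most $(1+e^{-cd/n})^n-1$. Gershgorin's theorem proves the first claim.

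For $x\in X^\circ$ and $j\le n/\sqrt{\log n}$, we have $\beta_y=q_0+o(1)$ and $\tilde x\cdot(\tilde y-\tilde x)=O(j/n)$. Therefore

$$1-\rho^2=\frac{\beta_x|\tilde y-\tilde x|^2-(\tilde x\cdot(\tilde y-\tilde x))^2}{\beta_x\beta_y}=(2\eta+o(1))\frac jn.$$

These $y$ contribute at most $(1+n^{-1-\varepsilon/2})^n-1=o(1)$ to the sum. The others contribute at most $Ne^{-cn\sqrt{\log n}}=o(1)$. ∎

For $\eta'\in(0,2)$, define a walk $A_d$ on subsets of $[n]$, starting at $\emptyset$. Each step toggles a uniform coordinate with probability $\eta'/2$ and otherwise does nothing.

**Lemma B.2.** *We have $(1-\eta'j/n)^d=\mathbb E[\chi_{A_d}(x)\chi_{A_d}(y)]$. If $0<\theta\le e^{-\eta'd/n}$, then*

$$\Pr(|A_d|\ge n/2-n\theta/4)\le e\sqrt{d+1}\,e^{-n\theta^2/8}.$$

*Proof.* Each step changes the sign of $\chi_A(x)\chi_A(y)$ independently with probability $\eta'j/(2n)$, which gives the identity.

After a Poisson$(d)$ number of steps, the coordinates belong to the set independently, each with probability $(1-e^{-\eta'd/n})/2\le(1-\theta)/2$. Hoeffding's inequality bounds the probability of the event by $e^{-n\theta^2/8}$. The Poisson variable equals $d$ with probability at least $1/(e\sqrt{d+1})$, and conditioning on this finishes the proof. ∎

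## C The white-noise component of a ReLU network

Power series expansions of network kernels are standard (Daniely et al., 2016). The role of the ReLU singularity at correlation one is also known (Bietti & Bach, 2021). We need an explicit version that is uniform in the input norm.

**Lemma C.1.** *For ReLU, $K=\sum_{d\ge0}B_d\circ\rho^{\circ d}$ with each $B_d\succeq0$. If $\beta_x=\beta_y=\beta$, then $B_d(x,y)=a_d(\beta)\ge0$, independently of $n$. Uniformly over $\beta\in[\sigma_b^2,\sigma_b^2+\sigma_w^2]$, as $d\to\infty$,*

$$\bar a_\beta(d):=\sum_{i>d}a_i(\beta)\sim\frac{\kappa(\beta)}{2\sqrt\pi}\,d^{-3/2}.$$

*Here $\kappa(\beta)$ is the constant $\kappa$ computed with $\beta$ in place of $q_0$. It is positive and continuous in $\beta$.*

*Proof.* Centred Gaussians with variances $q,q'$ and correlation $z$ satisfy $\mathbb E[\phi(u)\phi(u')]=\frac12\sqrt{qq'}J(z)$ (Cho & Saul, 2009), where

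$$J(z)=\frac{\sqrt{1-z^2}+(\pi-\arccos z)z}{\pi},\qquad J(1-t)=1-t+\frac{2\sqrt2}{3\pi}t^{3/2}+O(t^{5/2}).$$

The Taylor coefficients of $J$ are nonnegative and sum to one. Start from $K^{(0)}=\sqrt{\beta_x\beta_y}\,\rho$ and substitute repeatedly in Eq. (2). The coefficient matrices have nonnegative entries depending only on $(\beta_x,\beta_y)$, and they are positive semidefinite by the Schur product theorem. At each layer their sum is entrywise at most $\sqrt{K^{(l)}(x,x)K^{(l)}(y,y)}$ by Cauchy–Schwarz, so the substitutions converge absolutely.

Now start $q_l$ and $m_l$ from $\beta$. Let $\delta_l$ be the variance minus the covariance at layer $l$ when $\rho=1-t$. Then $\delta_0=\beta t$ and

$$\delta_{l+1}=\frac{\sigma_w^2}{2}\delta_l\Big(1-\frac{2\sqrt2}{3\pi}\sqrt{\delta_l/q_l}+O(\delta_l)\Big).$$

Thus $\delta_L=m_Lt-\kappa(\beta)t^{3/2}+O(t^2)$, uniformly in $\beta$. Put $z=1-t$ and $b_i=\sum_{k>i}\bar a_\beta(k)$. Summation by parts gives $\sum_i\bar a_\beta(i)z^i=\delta_L/t$, and then

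$$\sum_ib_iz^i=\kappa(\beta)(1-z)^{-1/2}+O(1).$$

Take any sequence with $d\to\infty$ and $\beta\to\beta_*$. The Laplace transforms $d^{-1/2}\sum_ib_ie^{-si/d}$ converge to $\kappa(\beta_*)s^{-1/2}$. Convergence of Laplace transforms implies convergence of distribution functions at continuity points (Feller, 1971, XIII.1). Hence

$$d^{-1/2}\sum_{i\le ud}b_i\to2\kappa(\beta_*)\sqrt{u/\pi}\qquad(u>0).$$

Both $b_i$ and its decrements $\bar a_\beta(i)$ are nonincreasing. Bounding them by difference quotients lets us differentiate this limit twice. We obtain $d^{3/2}\bar a_\beta(d)\to\kappa(\beta_*)/(2\sqrt\pi)$, and compactness gives uniformity. ∎

Fix $\varepsilon\in(0,1/4)$. Split $K=K^{\rm lo}+K^{\rm mid}+K^{\rm hi}$ according to the degrees $d\le(1-\varepsilon)D$, $(1-\varepsilon)D<d\le(1+\varepsilon)D$ and $d>(1+\varepsilon)D$. Correspondingly, write $f=f^{\rm lo}+f^{\rm mid}+f^{\rm hi}$ with independent Gaussian summands.

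**Lemma C.2.** *There is $c_0>0$, independent of $\varepsilon$, such that the following hold.*

*(a) The diagonals of $K^{\rm hi}$ and $K-K^{\rm lo}$ are at most $C\tau^2$. Uniformly on $X^\circ$, they are asymptotic to $(1+\varepsilon)^{-3/2}\tau^2$ and $(1-\varepsilon)^{-3/2}\tau^2$, respectively.*

*(b) $K^{\rm hi}\succeq c_0\tau^2I$, and $\sum_{y\ne x}K^{\rm hi}(x,y)^2=o(\tau^4)$ uniformly over $x\in X^\circ$.*

*(c) $\log\det\big(I+K^{\rm lo}/(c_0\tau^2)\big)\le Ne^{-n^{\varepsilon/2}}$.*

*Proof.* Part (a) follows from Lemma C.1.

For (b), enlarge $C_0$ so that $C_0n\log n\ge2D$. For $d>C_0n\log n$, Lemma B.1 and the Schur product theorem give $B_d\circ\rho^{\circ d}\succeq\frac12\operatorname{diag}B_d$. Summing over these $d$ proves the first claim. By Cauchy–Schwarz, $|K^{\rm hi}(x,y)|\le C\tau^2|\rho(x,y)|^{(1+\varepsilon)D}$, so Lemma B.1 proves the second.

For (c), consider a slice in $X^\circ$ with common value $\beta$. On it, $\rho=1-\eta'j/n$ with $\eta'=\eta q_0/\beta=\eta+o(1)$. By Lemma B.2, $f^{\rm lo}$ on this slice has the law of $\sum_Ag_A\chi_A$. The $g_A$ are independent centred Gaussians with variances $\sum_{d\le(1-\varepsilon)D}a_d(\beta)\Pr(A_d=A)$.

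Take $\theta=n^{-1/2+\varepsilon/3}$, which is at most $e^{-\eta'd/n}$ for all these $d$. Let $V$ consist of the functions that agree, on each slice of $X^\circ$, with some polynomial of degree less than $n/2-n\theta/4$. Values outside $X^\circ$ are unrestricted. Hoeffding's inequality and Lemma B.2 give, respectively,

$$\dim V\le CnNe^{-n^{2\varepsilon/3}/8},\qquad\mathbb E\operatorname{dist}(f^{\rm lo},V)^2\le CnNe^{-n^{2\varepsilon/3}/8}.$$

Each of the largest $\dim V$ eigenvalues of $K^{\rm lo}$ is at most $CN$ and contributes $O(n)$ to the log-determinant. The remaining eigenvalues sum to at most $\mathbb E\operatorname{dist}(f^{\rm lo},V)^2$, by optimality of principal components. Applying $\log(1+u)\le u$ to them proves (c). ∎

## D The rank law for ReLU

Define the centre $\mu=N^{-1}\sum_xf(x)$. Call a pair $(x,y)$ *generic* if $x,y\in X^\circ$ and $|x\cdot y/n-(\mathbb Ex_1)^2|\le n^{-1/3}$. For each $x\in X^\circ$, Hoeffding's inequality shows that all but a fraction $Ce^{-cn^{1/3}}$ of the $y$ form a generic pair with $x$.

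By continuity of Eq. (2), $K(x,x)\to q_L$ uniformly on $X^\circ$, and $K(x,y)\to\tilde q_L$ uniformly on generic pairs. Averaging shows that the covariance of $(\mu,f(x),f(y))$ converges, uniformly on generic pairs, to that of

$$(m,\ m+\sqrt vZ_1,\ m+\sqrt vZ_2).\tag{6}$$

Here $m\sim\mathcal N(0,\tilde q_L)$ and $Z_1,Z_2\sim\mathcal N(0,1)$ are independent. In particular, $\mathbb EG^2$, $\mathbb E[G\,\Phi(\mu/\sqrt v)]$ and $\mathbb E\,\Phi(\mu/\sqrt v)^2$ all tend to $\mathbb E\,\Phi(m/\sqrt v)^2$. Therefore

$$G-\Phi(\mu/\sqrt v)\to0\quad\text{in }L^2.\tag{7}$$

We now study $U_n=\iota/(N\tau)-C_*\nu_v(\mu)$.

**Lemma D.1.** $\mathbb E(U_n)_+\to0$.

*Proof.* Put $g=f^{\rm lo}$ and write $f(x)=g(x)+s_x\xi_x$, where $s_x^2=(K-K^{\rm lo})(x,x)$. Each $\xi_x$ is standard normal, and $\xi$ is independent of $g$. Let $Q(\cdot|g)$ be the product of the conditional marginals of $S$ given $g$. Then

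$$\Lambda:=-\log Q(S|g)=\sum_x\ell_x,\qquad\ell_x=\ell(g(x)/s_x,\xi_x),\qquad\ell(u,w)=-\log\Phi\big(u\operatorname{sgn}(u+w)\big).$$

We have

$$\iota-\Lambda=\log\frac{P(S|g)}{P(S)}+\log\frac{Q(S|g)}{P(S|g)}.$$

Apply Eq. (4) to the second term and to the negative of the first. This gives $\mathbb E(\iota-\Lambda)_+\le I(S;g)+2$, where $I(\cdot\,;\cdot)$ is mutual information. By data processing and Lemma C.2(b,c),

$$I(S;g)\le I(f;g)\le\tfrac12\log\det\big(I+K^{\rm lo}/(c_0\tau^2)\big)=o(N\tau).$$

It remains to estimate $\Lambda$. From the definition of $\ell$,

$$\mathbb E\,\ell(u,Z)=h(\Phi(u)),\qquad\int\ell(u,w)\,du\le C(1+|w|^3),\qquad\mathbb E\ell_x^2\le C.$$

The second bound holds because $u$ and $u+w$ can differ in sign only when $|u|\le|w|$. The third holds because $p\log^2p$ is bounded on $[0,1]$.

Let $\mu_g$ be the average of $g$. The covariances of $g$ and $f$ differ entrywise by $O(\tau^2)$, so Eq. (6) also describes $(\mu_g,g(x),g(y))$. On generic pairs, the correlation of $\xi_x$ and $\xi_y$ is at most $|\rho|^{D/2}=o(1)$ in absolute value.

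Write the following expectations as integrals against Gaussian densities, and substitute $g(x)=s_xu$ and $g(y)=s_yu'$. Dominated convergence gives, uniformly on generic pairs,

$$\frac{\mathbb E[\ell_x\ell_y]}{s_xs_y}\to C_*^2\,\mathbb E\nu_v(m)^2,\qquad\frac{\mathbb E[\ell_x\nu_v(\mu_g)]}{s_x}\to C_*\,\mathbb E\nu_v(m)^2.$$

Here $\mathbb E\nu_v(m)^2$ is the limiting density of $(g(x),g(y))$ at the origin. Nongeneric pairs and inputs outside $X^\circ$ have proportion $o(\tau^2)$, so they are negligible. Also $\mu-\mu_g\to0$ in $L^2$. Expanding the square and using Lemma C.2(a), we obtain

$$\frac{\Lambda}{N\tau}-(1-\varepsilon)^{-3/4}C_*\nu_v(\mu)\to0\quad\text{in }L^2.$$

Hence $\limsup\mathbb E(U_n)_+\le C\varepsilon$, and $\varepsilon$ is arbitrary. ∎

**Lemma D.2.** $\liminf\mathbb EU_n\ge0$.

*Proof.* Now put $g=f^{\rm lo}+f^{\rm mid}$ and $s_x^2=K^{\rm hi}(x,x)$. Fix $A>0$, condition on $g$, and let $Y=\{x\in X^\circ:|g(x)|\le As_x\}$. Let $\Gamma$ be the correlation matrix of $K^{\rm hi}$.

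By data processing, the divergence of the conditional law of $S_Y$ from the product of its marginals is at most $-\frac12\log\det\Gamma_Y$. By Lemma C.2(a,b), the eigenvalues $\lambda$ of $\Gamma_Y$ are bounded below, and

$$-\log\det\Gamma_Y=\sum_\lambda(\lambda-1-\log\lambda)\le C\|\Gamma_Y-I\|_F^2=o(1)\,|Y|.$$

Since $\mathbb E|Y|\le CAN\tau$, it follows that

$$\operatorname{Ent}(S)\ge\operatorname{Ent}(S_Y\mid g)\ge\mathbb E\sum_{x\in Y}h\big(\Phi(g(x)/s_x)\big)-o(N\tau).$$

The variance of $g(x)$ tends to $q_L$ on $X^\circ$. Therefore

$$\liminf\frac{\operatorname{Ent}(S)}{N\tau}\ge(1+\varepsilon)^{-3/4}\nu_{q_L}(0)\int_{-A}^Ah(\Phi(u))\,du.$$

Let $A\to\infty$ and $\varepsilon\to0$. The claim follows because $\mathbb E\iota=\operatorname{Ent}(S)$ and $\mathbb E\nu_v(\mu)\to\nu_{q_L}(0)$. ∎

**Proof of Theorem 3.1.** The two lemmas give $\mathbb E|U_n|\to0$. Equivalently, $\iota/H_n-e^{-\mu^2/(2v)}\to0$ in $L^1$. By Eq. (5), we may replace $\iota$ with $\log R$. The map $t\mapsto e^{-\Phi^{-1}(t)^2/2}$ is continuous on $[0,1]$, so Eq. (7) gives the first assertion. Eq. (3) follows from $\mu/\sqrt v\to\sqrt\gamma Z$ in law and $\mathbb Ee^{-\gamma Z^2/2}=(1+\gamma)^{-1/2}$. ∎

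**Proof of Corollary 3.2.** Given the hidden layers, the output is a centred Gaussian with some covariance $\hat K$. This matrix obeys Eq. (2) with each expectation replaced by an average over the neurons, whose terms are conditionally independent and subexponential. Since $|J'|\le1$, the covariance map is Lipschitz when the variances lie in a compact subset of $(0,\infty)$.

Bernstein's inequality and induction over layers give $\max|\hat K-K|\le C\sqrt{n/N^3}$ with probability at least $1-1/N$. On this event, Lemma C.2(b) gives $\|K^{-1/2}(\hat K-K)K^{-1/2}\|_F\le N^{-1/3}$. By the Gaussian divergence formula and Pinsker's inequality, the two priors are within $CN^{-1/3}$ in total variation.

The quantity $\Pr(R\le r)=\max_{|\mathcal A|=r}P(\mathcal A)$ changes by at most this amount. By coupling and Fano's inequality, the entropy changes by at most $CN^{2/3}=o(H_n)$. ∎

## E The exponent for ReLU

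**Lemma E.1.** *For ReLU or Tanh, suppose that $K\succeq I/N$. Then $rp_r\ge(T_r/N)^C$ for all $r<2^N$.*

*Proof.* Write $f=g+b$, where $b$ is the output bias, and put $T=T_r$. Take $\delta=T/(4N^3)$ and $M=C\sqrt{\log(N/T)}$. Each difference $g(x)-g(y)$ has variance at least $2/N$. By union bounds, with probability at least $1-T/2$ the values of $g$ lie in $[-M,M]$ and are $\delta$-separated.

Let $\mathcal A$ contain the $r$ most likely labellings. Let $\mathcal B$ contain each labelling outside $\mathcal A$ that is all-plus or differs from a member of $\mathcal A$ at one input. Then $P(\mathcal B)\le(Nr+1)p_r$.

Fix $g$ as above and increase $b$. The labelling moves from all-minus to all-plus, one input at a time. Each labelling on this path occupies an interval of length at least $\delta$ within $[-M-1,M+1]$. If any of them lies outside $\mathcal A$, the last such one lies in $\mathcal B$.

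Since $\Pr(S\notin\mathcal A)=T$, with probability at least $T/2$ the field $g$ is as above and its path contains such a labelling. Hence $P(\mathcal B)\ge\frac T2\,\delta\,\nu_{\sigma_b^2}(M+1)\ge(T/N)^C$, and the claim follows. ∎

**Lemma E.2.** *For ReLU, let $P_Y$ be the law of $S_Y$ and $U_Y$ the uniform law on $\{\pm1\}^Y$. Uniformly over $Y\subseteq X$ with $|Y|\ge N/n$, we have $\mathrm{KL}(U_Y\|P_Y)=o(|Y|)$.*

*Proof.* The signs of $\mathcal N(0,\tau^2I)$ are uniform, so data processing gives

$$2\,\mathrm{KL}(U_Y\|P_Y)\le\tau^2\operatorname{tr}K_Y^{-1}-|Y|+\log\det(K_Y/\tau^2).$$

Let $M=K^{\rm hi}/\tau^2$ and $Y'=Y\cap X^\circ$. Lemma C.2 gives $M\succeq c_0I$ and $\|M_{Y'}-I\|_F^2\le C\varepsilon^2|Y|$. Cauchy–Schwarz applied to the eigenvalues yields $\operatorname{tr}M_{Y'}^{-1}\le(1+C\varepsilon)|Y|$. By interlacing,

$$\tau^2\operatorname{tr}K_Y^{-1}\le\operatorname{tr}M_Y^{-1}\le\operatorname{tr}M_{Y'}^{-1}+|Y\setminus Y'|/c_0\le(1+C\varepsilon)|Y|.$$

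Next, Lemma C.2 and Hadamard's inequality give

$$\log\det\frac{K_Y}{\tau^2}\le\log\det\frac{(K-K^{\rm lo})_Y}{\tau^2}+\log\det\Big(I+\frac{K^{\rm lo}}{c_0\tau^2}\Big)\le C\varepsilon|Y|.$$

Since $\varepsilon$ is arbitrary, the claim follows. ∎

**Proof of Theorem 4.1.** For $s\sim U_Y$, put $W=\log(2^{-|Y|}/P_Y(s))$. Eq. (4) applied to $-W$ gives $\mathbb EW_+\le\mathrm{KL}(U_Y\|P_Y)+1$. If $|Y|\ge N/n$, Lemma E.2 and Markov's inequality show that a fraction $1-o(1)$ of the labellings satisfy

$$P_Y(s)\ge2^{-|Y|}e^{-o(|Y|)}.\tag{8}$$

Taking $Y=X$ gives the lower bound for typical functions. The upper bound holds because at most a fraction $1/N$ of the labellings have probability above $N2^{-N}$.

If $\log r\le H_n/2$, then $T_r\ge c$ by Theorem 3.1. Otherwise, choose $Y$ of size $\lceil\log_2r\rceil+1$, which lies in $[N/n,N]$. The $r$ most likely functions restrict to at most half of the labellings of $Y$, so Eq. (8) gives $T_r\ge r^{-o(1)}$. In both cases, Lemma E.1 completes the proof. ∎

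## F The rank plot for Tanh

On $\{-1,1\}^n$, all inputs have variance $q_l$ at layer $l$, and $\rho=1-\eta j/n$.

### F.1 Degree distribution

We use the branching-process description of deep kernels (Liang & Tran-Bach, 2022), together with the classical truncation argument for stretched-exponential tails.

**Lemma F.1.** *For Tanh, $K=\sum_da_d\rho^{\circ d}$ with $a_d\ge0$ independent of $n$. For some $\alpha>0$, the tail $\bar a(d)=\sum_{i>d}a_i$ satisfies $\log\bar a(d)\sim-\alpha\sqrt d$.*

*Proof.* Put $s=\sqrt{q_{l-1}}$, and let $\hat\phi_i$ be the normalized Hermite coefficients of $\tanh(s\,\cdot)$. By Mehler's formula, layer $l$ maps correlation $z$ to $(\sigma_b^2+\sigma_w^2\sum_i\hat\phi_i^2z^i)/q_l$. This is the generating function of a random integer $M_l$. Thus $a_d/q_L$ is the law of $\mathsf d_L$, where $\mathsf d_1=M_1$ and $\mathsf d_l$ is a sum of $M_l$ independent copies of $\mathsf d_{l-1}$.

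The even coefficients vanish. For odd $i$, the identity $\tanh x=\int_0^\infty\frac{\sin(\omega x)}{\sinh(\pi\omega/2)}\,d\omega$ gives

$$|\hat\phi_i|=\frac1s\int_0^\infty\frac{w_i(u)}{\sinh(\pi u/(2s))}\,du,\qquad w_i(u)=\frac{u^ie^{-u^2/2}}{\sqrt{i!}}.$$

By Stirling's formula and $(\log w_i)''\le-1$, we have $w_i(u)\le Ci^{-1/4}e^{-(u-\sqrt i)^2/2}$. Also $w_i\ge ci^{-1/4}$ on $[\sqrt i,\sqrt i+1]$, and the range $u\le1$ contributes at most $C/\sqrt{i!}$. Hence $|\hat\phi_i|\asymp i^{-1/4}e^{-\pi\sqrt i/(2s)}$. It follows that $\log\Pr(M_l>d)\sim-b\sqrt d$ with $b=\pi/s$.

Suppose that $\log\Pr(\mathsf d_{l-1}>d)\sim-a\sqrt d$, and let $m=\mathbb E\mathsf d_{l-1}$. We show that $\mathsf d_l$ has the same property with constant $\min(a,b/\sqrt m)$.

For the lower bound, $\Pr(\mathsf d_l>d)\ge\Pr(M_l\ge1)\Pr(\mathsf d_{l-1}>d)$. For any $m'\in(0,m)$ and large $d$, the law of large numbers also gives $\Pr(\mathsf d_l>d)\ge\frac12\Pr(M_l>d/m')$.

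For the upper bound, fix $m'>m$ and $0<a'<\min(a,b/\sqrt{m'})$, and put $t=a'/\sqrt d$. Since $t\min(u,d)\le a'\sqrt u$, for large $d$ we have

$$\mathbb Ee^{t\min(\mathsf d_{l-1},d)}\le1+tm+t^2\,\mathbb E\big[\mathsf d_{l-1}^2e^{a'\sqrt{\mathsf d_{l-1}}}\big]\le e^{tm'}.$$

If $\mathsf d_l>d$, its summands truncated at $d$ add up to at least $d$. Chernoff's bound gives

$$\Pr(\mathsf d_l>d\mid M_l)\le e^{-td+t\min(m'M_l,d)}\le e^{-a'\sqrt d}\,e^{a'\sqrt{m'M_l}}.$$

The last factor has finite mean, which completes the induction. ∎

### F.2 Bulk spectrum

Let $\mathsf d$ have law $a_d/q_L$, and let $\mathsf A=A_{\mathsf d}$ be the walk of Lemma B.2 with $\eta'=\eta$. Then $\chi_A$ is an eigenvector of $K$ with eigenvalue $\lambda_{|A|}=Nq_L\Pr(\mathsf A=A)$.

**Lemma F.2.** *The sequence $\lambda_k$ is nonincreasing. Uniformly over $|k-n/2|\le2\sqrt{n\log n}$,*

$$\lambda_k\ge e^{-C\sqrt{n\log n}},\qquad\log(\lambda_k/\lambda_{k+1})=n^{-1/4+o(1)}.$$

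*Proof.* Fix $A\subseteq[n-1]$ of size $k$, and let $E=\{\mathsf A\cap[n-1]=A\}$. Let $\mathsf m$ count the steps that toggle none of the first $n-1$ coordinates. Given $\mathsf d$, it is binomial with success probability $\pi_0=1-\eta(n-1)/(2n)\ge c$.

Given all the other steps, each of these $\mathsf m$ steps toggles coordinate $n$ independently with probability $p=\eta/(2n\pi_0)$. Put $\vartheta=(1-2p)^{\mathsf m}\in[0,1]$. The conditional probability of $n\in\mathsf A$ is $(1-\vartheta)/2$, so

$$\lambda_k+\lambda_{k+1}=Nq_L\Pr(E),\qquad\lambda_k-\lambda_{k+1}=Nq_L\,\mathbb E[\vartheta\mathbf 1_E].\tag{9}$$

This proves monotonicity.

Write $d(u)=un\log n/\eta$ and fix $\varepsilon\in(0,1/8)$. For fixed $u>0$, Chernoff's bound for $\mathsf m$ shows that, given $\mathsf d$, the following fail with probability at most $e^{-c_{u,\varepsilon}n\log n}$:

$$\mathsf d\le d(u)\Rightarrow\vartheta\ge n^{-u-\varepsilon},\qquad\mathsf d>d(u)\Rightarrow\vartheta\le n^{-u+\varepsilon}.\tag{10}$$

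We first bound $\lambda_k$ from below. Condition on $\mathsf d>d(\frac14+2\varepsilon)$, and put $\theta=n^{-1/4-\varepsilon}$. Let $\psi(k)$ be the conditional probability that $\mathsf A$ equals a given set of size $k$. The argument for Eq. (9), combined with Eq. (10), gives

$$\psi(k)\ge\psi(k+1)\ge(1-2\theta)\psi(k)-e^{-c_\varepsilon n\log n}.$$

The conditional mean of $|\mathsf A|$ is $n(1-\mathbb E\vartheta)/2$, which is at least $k_0:=\lfloor n/2-n\theta\rfloor$. Since $|\mathsf A|$ is an integer at most $n$, it is at least $k_0$ with probability at least $1/n$. Monotonicity then gives $N\psi(k_0)\ge1/n$. Every $k$ in the stated window is reached from $k_0$ in at most $2n\theta$ steps, so $N\psi(k)\ge e^{-\sqrt n}$. Therefore

$$Nq_L\Pr(E)\ge\lambda_k\ge e^{-\sqrt n}\,\bar a\big(d(\tfrac14+2\varepsilon)\big)\ge e^{-C\sqrt{n\log n}}.\tag{11}$$

We now remove the conditioning and locate $\mathsf d$ given $E$. In the window, $\binom nk$ and $\binom n{k+1}$ are at least $Nn^{-C}$. By symmetry, every event $B$ determined by $\mathsf d$ satisfies

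$$N\Pr(E\cap B)\le n^C\Pr(|\mathsf A|\ge k,\ B).$$

For $B=\{\mathsf d>d(\frac14+3\varepsilon)\}$, the right side is at most $n^C\bar a(d(\frac14+3\varepsilon))$. For $B=\{\mathsf d\le d(\frac14-\varepsilon)\}$, Lemma B.2 bounds it by $n^Ce^{-n^{1/2+2\varepsilon}/8}$. By Lemma F.1 and Eq. (11), both events have conditional probability $o(1/n)$ given $E$. So do the exceptions in Eq. (10), since $\Pr(E)\ge e^{-Cn}$.

Given $E$, we thus have $n^{-1/4-4\varepsilon}\le\vartheta\le n^{-1/4+2\varepsilon}$ with probability $1-o(1/n)$. As $\varepsilon$ is arbitrary, $\mathbb E[\vartheta\mid E]=n^{-1/4+o(1)}$. Eq. (9) concludes the proof. ∎

### F.3 Proof of Theorem 4.2

**The head** Lemmas B.1 and F.1 give $K\succeq\sigma^2I$ with $\sigma=e^{-C\sqrt{n\log n}}$. Write $f=g+\sigma\xi$, with $\xi$ standard white noise independent of $g$. Then

$$\operatorname{Ent}(S)\ge\operatorname{Ent}(S\mid g)=\sum_x\mathbb E\,h\big(\Phi(g(x)/\sigma)\big)\ge cN\sigma.$$

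By Eq. (5), $cN\sigma/2\le\mathbb E\log R\le\log r+NT_r$. Hence $T_r\ge1/N$ whenever $\log r\le cN\sigma/4$. Lemma E.1 proves part 1.

**Upper bound in the tail** Let $\Pi_k$ be the orthogonal projection onto Walsh degrees at most $k$. Fix $\delta\in(0,1/4)$ with $h(\delta)+h(2\delta)<\varepsilon\log2$. Choose a constant $A$ so that $k=\lfloor n/2-A\sqrt n\rfloor$ satisfies $\operatorname{rank}\Pi_k\le\delta N$, and let $k'=k-\lceil\sqrt n\rceil$.

By the central limit theorem, $\operatorname{rank}\Pi_{k'}\ge\delta'N$ for a constant $\delta'>0$. By Lemma F.2, $\omega:=\log(\lambda_{k'}/\lambda_k)=n^{1/4+o(1)}$. Put $t^2=n\lambda_k/\delta$.

The residual $f-\Pi_kf$ has covariance at most $\lambda_kI$. Its squared norm therefore exceeds $nN\lambda_k$ with probability at most $e^{-nN/4}$. Outside this event, it exceeds $t$ in absolute value on at most $\delta N$ inputs.

Next, fix $Y$ of size $\lceil\delta N\rceil$. Since $\Pi_{k'}$ has constant diagonal, the eigenvalues of $(\Pi_{k'})_Y$ lie in $[0,1]$ and sum to at least $\delta'|Y|$. At least $m=\lceil\delta'|Y|/2\rceil$ of them are at least $\delta'/2$. Using $K\succeq\lambda_{k'}\Pi_{k'}$ and the chi-square bound $\Pr(\chi_m^2\le um)\le(eu)^{m/2}$, we get

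$$\Pr\Big(\max_{x\in Y}|f(x)|\le t\Big)\le(C_\varepsilon ne^{-\omega})^{m/2}.$$

Take a union bound over the at most $2^N$ sets $Y$. With probability at least $1-e^{-c_\varepsilon N\omega}$, at most $\delta N$ inputs satisfy $|f(x)|\le t$.

On both events, $S$ differs from $\operatorname{sgn}\Pi_kf$ on at most $2\delta N$ inputs. By the Sauer–Shelah lemma, a linear space of dimension at most $\delta N$ produces at most $e^{Nh(\delta)}$ labellings. Hence $S$ lies in a fixed set of size at most $e^{N(h(\delta)+h(2\delta))}<2^{\varepsilon N}$, except with probability $2e^{-c_\varepsilon N\omega}$. Consequently,

$$p_r\le\exp(-Nn^{1/4-o(1)})\qquad\text{for all }r\ge2^{\varepsilon N}.$$

**Lower bound in the tail** Now take $k=\lceil n/2+\sqrt{n\log n}\rceil$ and $t^2=\lambda_k$. The diagonal of $I-\Pi_k$ is at most $n^{-2}$. For a uniform labelling $s$, Hoeffding's inequality gives $\|s-\Pi_ks\|_\infty\le1/2$ with probability at least $1-2Ne^{-n^2/8}$. Fix such an $s$.

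Let $u=t\,\Pi_ks$ and $B=(-t/2,t/2)^X$. Every vector in $u+B$ has sign $s$, and $u^\top K^{-1}u\le N$. Shifting the Gaussian density and using the symmetry of $B$ gives

$$P(s)\ge e^{-N/2}\Pr(f\in B).$$

Let $K'$ be obtained from $K$ by raising all eigenvalues below $t^2$ to $t^2$. Increasing the covariance of a centred Gaussian cannot increase the probability of a symmetric convex set (Anderson, 1955). Moreover, the density of $\mathcal N(0,K')$ is everywhere at least $\det(K'/t^2)^{-1/2}$ times that of $\mathcal N(0,t^2I)$. Therefore

$$\Pr(f\in B)\ge3^{-N}\exp\Big(-\frac12\sum_{|A|\le k}\log\frac{\lambda_{|A|}}{\lambda_k}\Big).$$

By Lemma F.2, each term with $|A|\ge n/2-\sqrt{n\log n}$ is at most $n^{1/4+o(1)}$. There are at most $N/n^2$ other terms, and each is at most $\log(Nq_L/\lambda_k)\le Cn$.

Thus $P(s)\ge\exp(-Nn^{1/4+o(1)})$ for all but a vanishing fraction of $s$. The same bound follows for $p_r$ when $r\le2^{N-1}$. Together with the upper bound, this proves part 2. ∎
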